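# The cost of avoiding undesirable normals in sandwich algorithms for higher dimensional convex Pareto sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Sandwich algorithms enclose a convex Pareto set between an inner and an outer approximation. Several of them solve weighted-sum problems whose weights are facet normals of the inner approximation. With three or more objectives, such a normal can have elements of both signs. Rennen, van Dam and den Hertog call these normals 'undesirable' and eliminate them with dummy points.

We determine how much this can cost, for $m$ objectives with values in $[0,1]$ and an additive error $\alpha$. For each fixed $m\ge5$, we construct linear problems that the older algorithm of Solanki et al., which keeps the undesirable normals, solves exactly with $O(n)$ optimizations. Every algorithm restricted to non-negative weighted sums needs $\Omega(n^{\lfloor (m+1)/3\rfloor})$ optimizations on some of these problems, even to reach an error of order $n^{-2}$. The exponent is optimal: if $N$ arbitrary weighted sums certify error $\alpha$ for a convex problem, then there exist $O(N^{\lfloor (m+1)/3\rfloor})$ non-negative ones that certify error $2\alpha$. For $m\le4$ this bound is linear.

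For fixed $m$ and $\alpha\to0$, we show that the worst ratio between these two certificate sizes is $\alpha^{-m/2+\Theta(\sqrt m)}$. When $m$ grows, the gap can be quasi-polynomial in $m$ at a small fixed error, and exponential in $m$ at an error of order $m^{-1/2}$.

**Keywords:** Convexity, Dummy points, Inner and outer approximation, Lower bounds, Multi-objective optimization, Pareto set, Sandwich algorithms.

## 1 Introduction

A decision maker who faces conflicting objectives is often shown an approximation of the Pareto set. In applications such as radiation therapy planning, each point of this approximation requires an expensive optimization. The number of optimizations is therefore the usual measure of efficiency.

For convex multi-objective problems (MOPs), sandwich algorithms are attractive because they also give a quality guarantee. Minimizing a weighted sum of the objectives yields a feasible point and a valid half-space. The points span an inner approximation $IPS$, and the half-spaces define an outer approximation $OPS$. The gap between the two bounds the error and indicates which weights to try next.

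Solanki et al. (1993) take the normals of the facets of $IPS$ as weights. With more than two objectives, such a normal may have both positive and negative elements, and the optimization may then return a dominated point. Later algorithms avoid this. Craft et al. (2006) replace the normal by a non-negative vector. Rennen et al. (2011) add dummy points to $IPS$, after which all relevant normals are non-negative, and they report large savings on their test cases. Non-negative weights are also used by Özpeynirci and Köksalan (2010) and by Bokrantz and Forsgren (2013).

Several results suggest that little room for improvement is left. Rote (1992) proved optimal convergence rates in the plane. Lammel and Küfer (2023) obtained rates in higher dimensions that are optimal under regularity assumptions. For two objectives, Daskalakis et al. (2016) compared the number of optimizations with the minimum for the given instance. For linear MOPs, the algorithm of Csirmaz (2018) uses at most one optimization per vertex and per facet of the dominated region, a count described there as the best possible. To our knowledge, the cost of the restriction to non-negative weights has not been studied. We show that this cost can be large, and we bound it from both sides in three ways. Throughout, the $m$ objectives take values in $[0,1]$, the error $\alpha$ is the additive measure of Rennen et al. (2011), and
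$$\rho=\lfloor (m+1)/3\rfloor .$$

Firstly, we express the cost in the number of optimizations, for fixed $m$. For $m\ge5$ there is a family of linear problems that the algorithm of Solanki et al. solves exactly with $O(n)$ optimizations, if ties are broken lexicographically. With non-negative weights, $\Omega(n^\rho)$ optimizations are needed to guarantee an error of order $n^{-2}$. On some member of the family, $\Omega(n^\rho)$ are needed even to attain that error, also by randomized algorithms (Proposition 1). Conversely, whenever $N$ arbitrary weighted sums certify error $\alpha$, some $O(N^\rho)$ non-negative ones certify error $2\alpha$. For linear problems and $\alpha=0$, the algorithm of Rennen et al. itself meets this bound (Proposition 2).

Secondly, we express the cost in the accuracy. For fixed $m\ge5$ and $\alpha\to0$, the worst ratio between the sizes of these two certificates lies, up to constant factors, between $\alpha^{-m/2+\sqrt{2m+2}}$ and $\alpha^{-(m+1)/2+\sqrt m}$ (Proposition 3). For comparison, $O(\alpha^{-(m-1)/2})$ half-spaces suffice to approximate any convex body in the unit cube (Dudley (1974)). For large $m$, the sign restriction alone can thus account for almost the whole worst-case exponent.

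Thirdly, we let $m$ grow. If $\alpha\le1/30$ and $m\alpha^2$ exceeds an absolute constant, there are linear problems on which the algorithm of Solanki et al. needs at most $5m+2$ optimizations, while non-negative weights need $\exp(\Omega(\alpha^{-2}\log^2(m\alpha^2)))$. For certificates, and again with a factor two in the error, the order of this exponent is optimal (Proposition 4).

Section 2 fixes the notation, and Section 3 describes certificates and the two algorithms. Section 4 contains the lower bound for fixed $m$, and Section 5 the upper bounds. Section 6 treats growing $m$. Section 7 discusses the consequences for existing algorithms, and Section 8 lists open questions.

## 2 Problem definition and notation

Let $m\ge2$. For vectors, $x\le y$ and $x<y$ mean that the inequality holds in every coordinate. We write $\mathbf 1$ for the all-ones vector and $\Delta=\{w\in\mathbb R^m \mid w\ge0,\ \mathbf 1^\top w=1\}$. Logarithms are natural. Constants hidden by $O$, $\Omega$ and $\Theta$ depend only on $m$ in Sections 4 and 5, and are absolute in Section 6.

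A problem is given by its set $Z$ of feasible objective vectors, and all objectives are minimized. We assume that $Z$ is a non-empty compact subset of $[0,1]^m$ and that
$$Z^+=Z+\mathbb R^m_{+}$$
is convex, as it is for convex MOPs. The Pareto set $PS$ consists of the minimal points of $Z$. We call the problem *linear* if $Z$ is a polytope. Every polytope in the cube arises from a linear MOP by taking the variables as objectives.

For a compact set $T$, let $g_T(w)=\min\{w^\top z\mid z\in T\}$. This function is concave. An *optimization* with weight $w\ne0$ returns a point $z\in Z$ with $w^\top z=g_Z(w)$.

We use the error measure of Rennen et al. (2011), with tolerance vector $\varepsilon=\mathbf 1$.

**Definition 1.** Let $\alpha(z,T)=\min_{u\in T}\max_i(u_i-z_i)$ and $\alpha(S,T)=\sup_{z\in S}\alpha(z,T)$.

Below each point of $Z$ lies a point of $PS$, so $\alpha(PS,T)=\alpha(Z,T)$. If $S$ is compact and $T$ is compact and convex, the minimax theorem gives
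$$\alpha(S,T)=\max_{w\in\Delta}\big(g_T(w)-g_S(w)\big).\tag{1}$$

## 3 Sandwich algorithms

### 3.1 Certificates

**Definition 2.** Let $z^j$ be optimal for the weight $w^j\neq 0$, for $j=1,\dots,N$, and put
$$IPS=\operatorname{conv}\{z^1,\dots,z^N\},\qquad OPS=\{z\in[0,1]^m\mid (w^j)^\top z\ge (w^j)^\top z^j\text{ for all }j\}.$$
For $\alpha\ge0$, the pairs $(w^j,z^j)$ form an *$\alpha$-certificate* of size $N$ if $\alpha(OPS,IPS)\le\alpha$. The smallest size of an $\alpha$-certificate is $N^{\pm}(Z,\alpha)$. The smallest size with all weights in $\Delta$ is $N^{+}(Z,\alpha)$.

For a finite set $W\subset\Delta$, we write
$$O_W=\{z\in[0,1]^m\mid w^\top z\ge g_Z(w)\text{ for all }w\in W\}.$$
The next lemma shows that undesirable normals can shorten a certificate only through their half-spaces.

**Lemma 1.** *Let $P$ be the convex hull of $N$ points of $Z$. If $g_P-g_{O_W}\le\alpha$ on $\Delta$, then $N^+(Z,\alpha)\le N+|W|$.*

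*Proof.* Replace each of the $N$ points by a point of $PS$ below it. This does not increase $g_P$ on $\Delta$. A point of $PS$ lies on the boundary of the convex set $Z^+$, so it is optimal for some weight in $\Delta$. By (1), these $N$ pairs and one pair for each $w\in W$ form an $\alpha$-certificate. ∎

### 3.2 Algorithms of Solanki et al. and Rennen et al.

When an algorithm is run, we assume that the solver returns the lexicographically smallest optimal point. Every optimization is counted, and each adds its point to $IPS$ and its half-space to $OPS$. Both algorithms start with the $m$ unit vectors as weights.

SOLANKI is the algorithm of Solanki et al. (1993), in the form given by Rennen et al. (2011). A facet of $IPS$ with inequality $w^\top z\ge b$, where $w$ is normalized, has error $b-g_{OPS}(w)$. The algorithm repeatedly optimizes with the normal of a facet of largest error. Facets are not subdivided into simplices. As long as $IPS$ is not full-dimensional, we let the algorithm use both normals of a hyperplane containing $IPS$.

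ENHANCED is the algorithm of Rennen et al. (2011). It applies the same rule to the relevant facets of the convex hull of $IPS$ and the dummy points. The dummy points are obtained by moving each vertex of $IPS$ far in each positive coordinate direction. By Lemma 2 of that paper, the relevant facets have non-negative normals. For $w\ge0$, the faces of this convex hull and of $IPS+\mathbb R^m_+$ that minimize $w^\top z$ have the same affine hull. Hence ENHANCED works with exactly the facet inequalities of $IPS+\mathbb R^m_+$.

The following counting argument is known; see Emiris et al. (2013) and Csirmaz (2018).

**Lemma 2.** *Let $Z$ be a polytope.*

1. *If $Z$ is full-dimensional with $V$ vertices and $F$ facets, then SOLANKI reaches $IPS=OPS=Z$ within $V+F+3m$ optimizations.*
2. *If $Z^+$ has $V^+$ vertices and $F^+$ facets, then ENHANCED reaches $\alpha(OPS,IPS)=0$ within $V^++F^++m$ optimizations.*

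*Proof.* Each pair of opposite normals raises the dimension of $IPS$, so SOLANKI has a full-dimensional $IPS$ after at most $3m$ optimizations. Each later optimization either returns a new vertex of $Z$ or shows that the chosen inequality defines a facet of $Z$. In the second case, this inequality has error zero from then on. When all errors are zero, $OPS\subseteq IPS$.

For $w\in\Delta$, the solver returns the lexicographically smallest minimizer over $Z^+$, which is a vertex of $Z^+$. The same argument therefore applies to ENHANCED, and it ends with $OPS\subseteq IPS+\mathbb R^m_+$. ∎

## 4 Problems that require undesirable normals

### 4.1 General idea behind the construction

Suppose that one unit of demand is divided over two production lines, with shares $s$ and $1-s$. Line $j$ causes two costs, collected in $p^j\in\mathbb R^2$, and its trade-off curve has $n$ linear pieces. The four costs and the share $s$ are the five objectives. The main constraints are
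$$a_i^\top p^1-s\ge0,\qquad a_k^\top p^2+s\ge1,\qquad i,k=1,\dots,n,$$
with non-negative vectors $a_i$. The first $n$ constraints have undesirable normals. Adding a constraint of each type gives the $n^2$ inequalities
$$a_i^\top p^1+a_k^\top p^2\ge1 .$$
An algorithm that may use the undesirable normals obtains all these inequalities from $2n$ optimizations. With non-negative weights they have to be verified one at a time, and a Pareto point can be hidden behind any of them.

The feasible set is a *join* of polygons, or equivalently the disjunctive formulation of Balas (1998). It is well known that a join of $r$ polygons with $n$ edges has dimension $3r-1$, only $rn$ vertices and $rn$ facets, and at least $n^r$ faces. We show how to turn this into a lower bound on the number of optimizations.

### 4.2 Hidden points

The following notion adapts the hiding sets that Kaibel and Weltge (2015) use in integer programming.

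**Definition 3.** Let $\alpha\ge0$. A finite set $Y\subset[0,1]^m$ is *$\alpha$-hidden* for a polytope $Z\subseteq[0,1]^m$ if

- (H1) $\alpha(y,Z)>\alpha$ for every $y\in Y$;
- (H2) for all distinct $y,y'\in Y$ there is a $z\in Z$ with $z<(y+y')/2$.

For $y\in Y$, we write $Z_y=\operatorname{conv}(Z\cup\{y\})$.

By a *non-negative algorithm* we mean any adaptive, possibly randomized, algorithm that learns about the problem only through optimizations with weights in $\Delta$. It returns the convex hull of the points found as $IPS$.

**Lemma 3.** *Let $Y$ be $\alpha$-hidden for $Z$.*

1. *Let $y\in Y$ and $IPS\subseteq Z_y$. Let $OPS$ be the intersection of $[0,1]^m$ with half-spaces that contain $Z_y$ and have inner normals in $\Delta$. If $\alpha(OPS,IPS)\le\alpha$, then there are at least $|Y|-1$ half-spaces. In particular, $N^+(Z_y,\alpha)\ge|Y|-1$.*
2. *For every non-negative algorithm that performs at most $|Y|/2$ optimizations, there is a $y\in Y$ such that on $Z_y$ we have $\alpha(PS,IPS)>\alpha$ with probability at least $1/2$.*

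*Proof.* Say that $w\in\Delta$ *detects* $y$ if $w^\top y\le g_Z(w)$. By (H2), each $w$ detects at most one point of $Y$.

For the first statement, take $y'\in Y\setminus\{y\}$. By (H1) and (1), some $w\in\Delta$ satisfies $g_Z(w)-w^\top y'>\alpha$. This $w$ detects $y'$ and hence not $y$, so $g_{Z_y}(w)=g_Z(w)$. Therefore $\alpha(y',IPS)\ge\alpha(y',Z_y)>\alpha$, and $y'\notin OPS$. The normal of a half-space that excludes $y'$ detects $y'$. Different points $y'$ thus require different half-spaces.

For the second statement, fix the random choices and run the algorithm on $Z$. At least half of the points $y\in Y$ are not detected by any of the weights used. For such a $y$, each of these weights has the same optimal points on $Z_y$ as on $Z$, so the two runs coincide. The run on $Z_y$ then ends with $IPS\subseteq Z$, and its error is at least $\alpha(y,Z)>\alpha$. Averaging over the random choices and over $y$ proves the statement. ∎

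### 4.3 Lower bound

We carry out the construction with $r$ production lines, where line $j$ has $d_j+1$ costs. The case $d_j>1$ is used in Section 5.4.

**Lemma 4.** *Let $n,r\ge2$ and $d_1,\dots,d_r\ge1$ be integers with $\sum_j(d_j+2)\le m+1$, and let $0\le\alpha\le1/(32m^4n^2)$. There is a polytope $Z\subseteq[0,1]^m$ with an $\alpha$-hidden set $Y$ of size $n^{d_1+\dots+d_r}$, such that every $Z_y$ is full-dimensional and has $O(n^{\max_j d_j})$ vertices and facets.*

*Proof.* We work in $[0,2m]^m$ and divide by $2m$ at the end. Put $\kappa=1/(2mn^2)$ and $\delta=\kappa/(4r)$.

*One line.* Let $d$ be one of the $d_j$ and let $C_d=\{1/n,2/n,\dots,1\}^d$. For $c\in C_d$, define two vectors in $\mathbb R^{d+1}$:
$$v(c)=\big(c,\ 1+\|\mathbf 1-c\|_2^2\big),\qquad a(c)=\frac{\big(2(\mathbf 1-c),\ 1\big)}{1+d-\|c\|_2^2}.$$
Then $v(c)>0$, $a(c)\ge0$ and $\|a(c)\|_1\le2$. Expanding the product gives
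$$a(c')^\top v(c)=1+\frac{\|c-c'\|_2^2}{1+d-\|c'\|_2^2}\ \begin{cases}=1&\text{if }c'=c,\\ \ge1+2\kappa&\text{if }c'\ne c.\end{cases}\tag{2}$$
For $p\in\mathbb R^{d+1}$ and $s\in\mathbb R$, consider the system
$$0\le p_i\le2s\ \ (i\le d),\qquad p_{d+1}\le2ms,\qquad a(c')^\top p\ge s\ \ (c'\in C_d).\tag{3}$$
Let $B_d$ be its solution set for $s=1$. Then (3) says that $s\ge0$ and $p\in sB_d$.

For $s=1$, the last group of inequalities reads $p_{d+1}\ge1+\sum_{i\le d}\psi(p_i)$, where
$$\psi(x)=\max_{c\in C_1}\big(1-c^2-2(1-c)x\big).$$
On $[0,2]$, the function $\psi$ has at most $n$ linear pieces and takes values in $[0,1]$. Hence $B_d$ is a full-dimensional polytope in $[0,2m]^{d+1}$ with at most $(n+1)^d+2^d$ vertices. Note also that $p=\lambda s\,v(c)$ satisfies the first two groups in (3) whenever $s\ge0$ and $0\le\lambda\le2$.

*The polytope.* Let $Z$ consist of the points $(p^1,\dots,p^r,s_1,\dots,s_{r-1})$ for which each $(p^j,s_j)$ satisfies (3) with $d=d_j$, where $s_r=1-\sum_{j<r}s_j$. This uses $\sum_j(d_j+2)-1$ coordinates. In these coordinates, $Z$ is full-dimensional and is the convex hull of copies of $B_{d_1},\dots,B_{d_r}$. Any remaining coordinates range freely over $[0,1]$. Thus $Z$ has $O(n^{\max d_j})$ vertices and is defined by $M=O(n^{\max d_j})$ inequalities.

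For $c=(c^1,\dots,c^r)$ with $c^j\in C_{d_j}$, let $y(c)$ be the point with
$$p^j=\frac{1-\delta}{r}\,v(c^j)\quad(j\le r),\qquad s_j=\frac1r+2\delta\quad(j<r),$$
and with any remaining coordinates equal to $1/2$. Let $Y$ be the set of these points.

*Property (H1).* Let $w=(a(c^1),\dots,a(c^r),0,\dots,0)$. On $Z$ we have $w^\top z\ge\sum_js_j=1$, whereas $w^\top y(c)=1-\delta$. As $\|w\|_1\le2r$, equation (1) gives $\alpha(y(c),Z)\ge\delta/(2r)$. After division by $2m$, this is $1/(32r^2m^2n^2)>\alpha$.

*Property (H2).* Let $c$ and $\tilde c$ differ in line $k$, and put $u^j=(v(c^j)+v(\tilde c^j))/2\in B_{d_j}$. Define $z$ by
$$p^j=\frac{1-2\delta}{r}\,u^j\ \ (j\le r),\qquad s_j=\frac{1-2\delta}{r}\ \ (j\ne k),\qquad s_k=\frac{1-2\delta}{r}+2\delta,$$
with any remaining coordinates equal to $0$. The shares sum to one, and (3) holds for $j\ne k$. For $j=k$, the first two groups in (3) hold as well. By (2), $a(c')^\top u^k\ge1+\kappa$ for all $c'$, so
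$$a(c')^\top p^k\ge\frac{1-2\delta}{r}+4\delta(1-2\delta)\ge s_k .$$
Thus $z\in Z$. Since $u^j>0$ and $s_j<1/r+2\delta$ for all $j$, we have $z<(y(c)+y(\tilde c))/2$.

*Facets of $Z_y$.* At $y=y(c)$ we have $p^j=\lambda_js_jv(c^j)$, where
$$\lambda_j=\frac{1-\delta}{1+\kappa/2}\in\Big[\frac1{1+2\kappa},1\Big)\quad(j<r),\qquad\lambda_r=\frac{1-\delta}{1-(r-1)\kappa/2}\in[1,2].$$
By (2), $y$ therefore violates only $r-1$ of the $M$ inequalities, namely $a(c^j)^\top p^j\ge s_j$ for $j<r$.

Write the $M$ inequalities as $\pi_i(z)\ge0$ with $\pi_i$ affine. A point $z$ lies in $Z_y$ if and only if there is a $t\in[0,1]$ with $\pi_i(z)\ge t\,\pi_i(y)$ for all $i$. Indeed, for $t<1$ this says that $(z-ty)/(1-t)\in Z$, and for $t=1$ it forces $z=y$ because $Z$ is bounded. This system contains only $r$ lower bounds on $t$. Eliminating $t$ by the Fourier–Motzkin method leaves at most $r(M+1)$ inequalities. Finally, $Z_y$ has at most one vertex more than $Z$. ∎

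**Proposition 1.** *Let $m\ge5$, $n\ge2$ and $0\le\alpha\le1/(32m^4n^2)$. There is a family of linear problems with $m$ objectives that has the following properties.*

1. *On every member, SOLANKI reaches $\alpha(OPS,IPS)=0$ within $O(n)$ optimizations.*
2. *On every member, an $\alpha$-certificate with non-negative weights has size at least $n^\rho-1$.*
3. *Every non-negative algorithm that performs at most $n^\rho/2$ optimizations has, on some member, $\alpha(PS,IPS)>\alpha$ with probability at least $1/2$.*

*Proof.* Take the polytopes $Z_y$ of Lemma 4 with $r=\rho$ and all $d_j=1$, and apply Lemmas 2 and 3. ∎

For five objectives, the counts in the proof give at most $6n+36$ optimizations for SOLANKI, against at least $n^2-1$ for ENHANCED.

## 5 Replacing undesirable normals

### 5.1 General idea behind the upper bounds

Suppose first that a certificate of size $N$ is exact, and consider the facets of $Z^+$ whose normal has $t$ zeros. Each of them is obtained from $OPS$ by eliminating $t$ variables, so it is a combination of at most $t+1$ inequalities. There are thus $O(N^{t+1})$ such facets. Each also comes from a projection of $IPS$ to $m-t$ coordinates, which gives the bound $O(N^{\lfloor(m-t)/2\rfloor})$. The smaller of the two exponents is never larger than $\rho$.

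For $\alpha>0$, the sets $IPS$ and $OPS$ need not share any face, and $Z$ need not be a polytope. We therefore take some weights from $OPS$ and some from $IPS$, and show that together they control all of $\Delta$.

### 5.2 Selecting the weights

Fix an $\alpha$-certificate of size $N$. Write $P=IPS$ and $Q=OPS=\{z\mid Az\ge b\}$, where $A$ has $N+2m$ rows. Put $\gamma=g_P-g_Q$. By (1),
$$g_Q\le g_Z\le g_P\quad\text{and}\quad0\le\gamma\le\alpha\qquad\text{on }\Delta.\tag{4}$$
Fix also an integer $t$ with $1\le t\le m-1$.

The first set of weights comes from $Q$. Let $L=\{\nu\ge0\mid A^\top\nu\in\Delta\}$. Let $W_1$ consist of the vectors $A^\top\nu$, where $\nu$ is a vertex of $L$ with at most $t$ non-zero elements.

**Lemma 5.** *We have $|W_1|=O(N^t)$. If $\varphi:\Delta\to\mathbb R$ is concave and $\varphi\ge g_Z$ on $W_1$, then $\varphi(A^\top\nu)\ge b^\top\nu$ for every $\nu\in L$ with at most $t$ non-zero elements.*

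*Proof.* A vertex $\nu$ of $L$ is determined by its active constraints, that is, by the supports of $\nu$ and $A^\top\nu$. Hence $|W_1|\le2^m(N+2m+1)^t$.

Let $\nu\in L$ have at most $t$ non-zero elements. Then $\nu=\sum_i\lambda_i\nu^i+\sigma$, where the sum is a convex combination of vertices of $L$ whose supports lie in that of $\nu$, and $\sigma$ is a recession direction of $L$. Thus $\sigma\ge0$ and $A^\top\sigma=0$, which implies $b^\top\sigma\le0$ because $Q\ne\emptyset$. By concavity, (4) and weak duality,
$$\varphi(A^\top\nu)\ge\sum_i\lambda_i\,g_Q(A^\top\nu^i)\ge\sum_i\lambda_i\,b^\top\nu^i\ge b^\top\nu .\qquad∎$$

The second set comes from $P$. For a finite set $\Gamma\subset[0,1]$, let $\Sigma(\Gamma)$ be the set of all $u\in\Delta$ that have at least $t$ coordinates in $\Gamma$. In particular, $\Sigma(\{0,1\})$ is the set of weights with at least $t$ zeros. We use the upper bound theorem of McMullen (1970): a polytope of fixed dimension $k$ with $F$ facets has $O(F^{\lfloor k/2\rfloor})$ vertices.

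**Lemma 6.** *There is a set $W_2\subset\Delta$ of size $O(|\Gamma|^tN^{\lfloor(m-t)/2\rfloor})$ such that every concave $\varphi:\Delta\to\mathbb R$ with $\varphi\ge g_Z$ on $W_2$ satisfies $\varphi\ge g_P-\alpha$ on $\Sigma(\Gamma)$.*

*Proof.* The set $\Sigma(\Gamma)$ is a union of at most $\binom mt|\Gamma|^t$ simplices $S$, each obtained by fixing $t$ coordinates. The polytope
$$\{(u,\beta)\mid u\in S,\ -1\le\beta\le g_P(u)\}$$
has dimension at most $m-t$ and at most $N+m+1$ facets. Let $W_2$ consist of the $u$-parts of the vertices of these polytopes. The upper bound theorem gives the stated size. By (4), $\varphi(u)\ge\beta-\alpha$ at each vertex $(u,\beta)$. By concavity, this inequality holds on the whole polytope. ∎

The next lemma is the main step. It moves an arbitrary weight into $\Sigma(\Gamma)$ without decreasing $g_Q-\varphi$, while losing at most a fraction $\eta$ of $\gamma$.

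**Lemma 7.** *Let $\varphi:\Delta\to\mathbb R$ be concave with $\varphi\ge g_Z$ on $W_1$, and put $E=g_Q-\varphi$. Let $0<\eta\le1$. Suppose that $w\in\Delta$ lies in a box $G=\prod_i[l_i,h_i]$ with $l_i,h_i\in\Gamma$ and $l_i\ge(1-\eta)w_i$ for all $i$. Then either $E(w)\le0$, or there is a $u\in\Sigma(\Gamma)$ with*
$$E(u)\ge E(w)\quad\text{and}\quad\gamma(u)\ge(1-\eta)\gamma(w).$$

*Proof.* Let $\mu$ be a basic optimal dual solution of $\min\{w^\top z\mid Az\ge b\}$, and let $I$ be its support. The rows of $A$ indexed by $I$ are linearly independent, and the corresponding constraints are all active at an optimal point. Therefore
$$g_Q(A^\top\nu)=b^\top\nu\quad\text{for every }\nu\ge0\text{ with support in }I.\tag{5}$$
Put $u(\nu)=(1-\eta)w+\eta A^\top\nu$ and
$$H=\{\nu\ge0\mid\nu\text{ has support in }I,\ \ \mathbf 1^\top A^\top\nu=1,\ \ u(\nu)\in G\}.$$
The set $H$ contains $\mu$, and it is a polytope by the linear independence. For $\nu\in H$, the assumption on $l_i$ gives $A^\top\nu\ge0$. Hence $H\subseteq L$ and $u(\nu)\in\Delta$.

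By (5), the function $\nu\mapsto E(u(\nu))$ is convex on $H$. As $u(\mu)=w$, some vertex $\nu$ of $H$ satisfies $E(u(\nu))\ge E(w)$. Write $v=A^\top\nu$ and $u=(1-\eta)w+\eta v$. By (5), $g_Q$ is affine on the segment from $w$ to $v$. On this segment, $E$ is thus convex and $\gamma$ is concave.

If $\nu$ has at most $t$ non-zero elements, then $E(v)\le0$ by Lemma 5 and (5). It follows that $E(w)\le E(u)\le(1-\eta)E(w)$, so $E(w)\le0$.

Otherwise, at least $t+1$ linearly independent constraints other than the sign constraints are active at the vertex $\nu$. At most one of them is the equation $\mathbf 1^\top A^\top\nu=1$, and the others are bounds on different coordinates of $u$. Hence $u\in\Sigma(\Gamma)$. Moreover, $\gamma(u)\ge(1-\eta)\gamma(w)+\eta\gamma(v)\ge(1-\eta)\gamma(w)$. ∎

### 5.3 Cost in terms of the number of optimizations

**Proposition 2.** *Let $m\ge2$ and $\alpha\ge0$, and suppose that $N=N^\pm(Z,\alpha)$ is finite.*

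1. *$N^+(Z,2\alpha)=O(N^\rho)$.*
2. *If $0<\alpha\le1$ and $0<\xi\le1$, then $N^+(Z,(1+\xi)\alpha)=O\Big(\big(\tfrac N\xi\log\tfrac2{\xi\alpha}\big)^\rho\Big)$.*
3. *If $Z$ is a polytope and $\alpha=0$, then ENHANCED reaches $\alpha(OPS,IPS)=0$ within $O(N^\rho)$ optimizations.*

*For $m\ge5$, the exponent $\rho$ of $N$ cannot be lowered in any of these statements.*

*Proof.* Take $t=\rho$ and $W=W_1\cup W_2$. Since $m\le3\rho+1$, we have $\lfloor(m-\rho)/2\rfloor\le\rho$, so $|W|=O((|\Gamma|N)^\rho)$. Let $\varphi$ be concave with $\varphi\ge g_Z$ on $W$. We claim that every $w$ satisfying the assumption of Lemma 7 has
$$g_P(w)-\varphi(w)=\gamma(w)+E(w)\le(1+\eta)\alpha.\tag{6}$$
If $E(w)\le0$, this follows from (4). Otherwise, Lemmas 6 and 7 give
$$E(w)\le E(u)\le\alpha-\gamma(u)\le\alpha-(1-\eta)\gamma(w),$$
and (6) follows from $\gamma(w)\le\alpha$.

For the first statement, take $\eta=1$, $\Gamma=\{0,1\}$ and $G=[0,1]^m$. Then (6) holds on all of $\Delta$. Apply it to $\varphi=g_{O_W}$ and use Lemma 1.

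For the second statement, take $\eta=\xi/3$, $\tau=\eta\alpha/m$ and
$$\Gamma=\{(1-\eta)^j\mid j=0,1,\dots,\lceil\eta^{-1}\log(1/\tau)\rceil\}.$$
Every $w\in\Delta$ with $w\ge\tau\mathbf 1$ lies in a box whose sides join consecutive elements of $\Gamma$. Hence (6) holds for these $w$, with $\varphi=g_{O_W}$. Replacing an arbitrary $w\in\Delta$ by $(1-m\tau)w+\tau\mathbf 1$ changes $w^\top z$ by at most $\eta\alpha$ for all $z\in[0,1]^m$. Thus $g_P-g_{O_W}\le(1+3\eta)\alpha$ on $\Delta$, and Lemma 1 applies.

For the third statement, (4) gives $Z^+=P+\mathbb R^m_+$, so $Z^+$ has at most $N$ vertices. Take $W$ as in the first statement, and put
$$K=\{z\ge0\mid w^\top z\ge g_Z(w)\text{ for all }w\in W\}\supseteq Z^+.$$
Applying (6) to $\varphi(w)=\min_{z\in K}w^\top z$ gives $\varphi\ge g_Z$ on $\Delta$. Hence $K=Z^+$, and $Z^+$ has at most $|W|+m$ facets. Now use Lemma 2.

Finally, the problems of Proposition 1 have $N^\pm(Z,\alpha)=O(n)$ for all $\alpha\ge0$. They show that the exponent is optimal, with $\alpha=1/(64m^4n^2)$ and $\xi=1$ in the first two statements, and with $\alpha=0$ in the third. ∎

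For $m\le4$ we have $\rho=1$. When a linear problem with at most four objectives is solved exactly, ENHANCED is therefore within a constant factor of the shortest certificate, even if that certificate uses undesirable normals. From five objectives on, no non-negative algorithm has this property.

### 5.4 Cost in terms of the accuracy

We now bound
$$R_m(\alpha)=\sup_Z\frac{N^+(Z,2\alpha)}{N^\pm(Z,\alpha)},$$
where the supremum is over all problems with $m$ objectives. For this purpose we replace $W_2$ by a set whose size depends on $\alpha$ instead of $N$. The following lemma is the construction of Dudley (1974), applied to projections of $Z^+$ so that all normals are non-negative.

**Lemma 8.** *Let $0<\alpha\le1$. There is a set $W_3\subset\Delta$ of size $O(\alpha^{-(m-t-1)/2})$ such that $g_{O_{W_3}}\ge g_Z-\alpha$ on $\Sigma(\{0,1\})$.*

*Proof.* We treat each set of $k=m-t$ coordinates separately. Let $K$ be the projection of $Z^+$ on these coordinates, and put $\sigma=\sqrt\alpha/2$. Choose a Euclidean $\sigma$-net of size $O(\sigma^{1-k})$ on the sphere of radius $2\sqrt k$ around the origin. For a net point $q'\notin K$ with nearest point $p'\in K$, the vector $p'-q'$ is an inner normal of $K$ at $p'$, and so it is non-negative. We scale it, extend it by zeros and add it to $W_3$.

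Let $x\in[0,1]^k\setminus K$ lie in all these half-spaces. Its nearest point $p\in K$ is the coordinatewise maximum of $x$ and a projected point of $Z$, so $p\in[0,1]^k$. The ray from $p$ through $x$ meets the sphere in a point $q$ with $\|q-p\|_2\ge1$. Take a net point $q'$ within distance $\sigma$ of $q$. Then $q'\notin K$. Let $u$ and $u'$ be the unit vectors along $q-p$ and $q'-p'$.

The nearest-point map and the identity minus this map are both non-expansive. Hence $\|p-p'\|_2\le\sigma$ and $\|u-u'\|_2\le2\sigma\le1$, so $u^\top u'\ge1/2$. Using $u'^\top(x-p')\le0$ and $u^\top(p'-p)\le0$, we get
$$\tfrac12\|x-p\|_2\le u'^\top(x-p)\le u'^\top(p'-p)\le(u'-u)^\top(p'-p)\le2\sigma^2 .$$
Thus $x$ is within distance $\alpha$ of $K$. This proves the claim for all weights supported on the chosen coordinates. ∎

**Proposition 3.** *For fixed $m\ge5$ and $\alpha\to0$,*
$$R_m(\alpha)=\Omega\big(\alpha^{-m/2+\sqrt{2m+2}}\big)\qquad\text{and}\qquad R_m(\alpha)=O\big(\alpha^{-(m+1)/2+\sqrt m}\big).$$
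*The lower bound is attained by linear problems, even if the denominator is replaced by the number of optimizations with which SOLANKI solves them exactly.*

*Proof.* For the lower bound, take $r=\lceil\sqrt{(m+1)/2}\,\rceil$. For $m\ge5$ we have $r\ge2$ and $3r\le m+1$. Choose $d_j\ge1$ as equal as possible with $\sum_j(d_j+2)=m+1$. Then
$$\sum_jd_j-\max_jd_j=m+3-2r-\Big\lceil\frac{m+1}r\Big\rceil\ge m-2\sqrt{2m+2}.$$
Let $n=\Theta(\alpha^{-1/2})$ be the largest integer with $2\alpha\le1/(32m^4n^2)$. Lemmas 2, 3 and 4 give a ratio $\Omega(n^{\sum d_j-\max d_j})$, as required.

For the upper bound, let $N=N^\pm(Z,\alpha)$, $W=W_1\cup W_3$ and $\varphi=g_{O_W}$. By Lemma 8 and (4), $E\le\alpha$ on $\Sigma(\{0,1\})$. Lemma 7 with $\eta=1$ extends this to all of $\Delta$. Hence $g_P-\varphi\le2\alpha$, and Lemma 1 gives
$$N^+(Z,2\alpha)=O\big(N^t+\alpha^{-(m-t-1)/2}\big)\qquad\text{for }t=1,\dots,m-1.$$
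Choose the smallest $t\geq 1$ with $N^{t+1}\ge\alpha^{-(m-t-1)/2}$; the value $t=m-1$ satisfies this condition. Put $\beta(k)=(m-k)(k-1)/(2k)$. The condition gives $\alpha^{-(m-t-1)/2}/N\le\alpha^{-\beta(t+1)}$. We also have $N^{t-1}\le\alpha^{-\beta(t)}$, trivially if $t=1$ and by minimality otherwise. Finally,
$$\beta(k)=\tfrac12\big(m+1-k-\tfrac mk\big)\le\tfrac{m+1}2-\sqrt m .\qquad∎$$

## 6 Growing number of objectives

The examples of Section 4 require a very small error. If the number of objectives grows, a fixed error suffices and the feasible set can be a simplex.

For the matching upper bound we use sparse weights, an idea that goes back to Althöfer (1994) and Lipton and Young (1994). We need the following sharp form, which is Corollary 5 of Reis and Rothvoss (2022) for the maximum norm. There is an absolute constant $C_0$ such that, for $1\le s\le k$ and $X\subset[-1,1]^k$, every point of $\operatorname{conv}X$ is within distance $C_0\sqrt{\log(2k/s)/s}$, in the maximum norm, of an average of $s$ points of $X$, with repetitions allowed.

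**Proposition 4.** *There are absolute constants $c_1,c_2,c_3>0$ such that the following holds whenever $0<\alpha\le1/30$ and $m\alpha^2\ge c_1$. Put $\Lambda=\alpha^{-2}\log^2(m\alpha^2)$.*

1. *There is a polytope $Z\subseteq[0,1]^m$ with an $\alpha$-hidden set $Y$ of size at least $\exp(c_2\Lambda)$, such that every $Z_y$ is a full-dimensional simplex. In particular, SOLANKI solves every $Z_y$ exactly within $5m+2$ optimizations, while both lower bounds of Lemma 3 apply.*
2. *Every problem with $N^\pm(Z,\alpha)\le6m$ satisfies $N^+(Z,2\alpha)\le\exp(c_3\Lambda)$.*

*Proof.* For the first statement, put
$$q=\lfloor(30\alpha)^{-2}\rfloor,\quad\theta=\frac1{2\sqrt q},\quad R=\frac mq,\quad\ell=\Big\lfloor\frac{\log R}5\Big\rfloor,\quad u=\ell q,\quad s=320u.$$
Then $900m\alpha^2\le R\le1800m\alpha^2$. By the choice of $c_1$, we may assume that $R$ exceeds any given absolute constant. In particular, $\ell\ge(\log R)/10$ and $s\le m/2$. Let $a^1,\dots,a^m$ be independent uniform points of $\{-1,1\}^m$, and let $Z$ be their convex hull. We rescale at the end.

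*Step 1: one weight.* Let $w\in\Delta$ be supported on $u$ coordinates, and split these into $\ell$ groups of size $q$. For a group $T$ with $w_T\ne0$, the variable $X=\sum_{i\in T}w_ia^1_i$ is symmetric, with $\mathbb EX^2=\|w_T\|_2^2$ and $\mathbb EX^4\le3\|w_T\|_2^4$. By the Paley–Zygmund inequality, with probability at least $3/32$,
$$X<-\tfrac12\|w_T\|_2\le-\theta\|w_T\|_1 .$$
The groups are independent, so
$$\Pr(w^\top a^1<-\theta)\ge(3/32)^\ell\ge R^{-1/2}.\tag{7}$$

*Step 2: any $u$ objectives can be made small together.* Let $\mathcal E$ be the event that, for every set $U$ of $u$ coordinates, some $z\in Z$ has $z_i<-\theta$ for all $i\in U$. Properties of this type are known for random polytopes (Litvak et al. (2005)). We give a direct proof.

If the property fails for $U$, the minimax theorem gives a $w\in\Delta$, supported on $U$, with $w^\top a^j\ge-\theta$ for all $j$. Take the one of smallest Euclidean norm. By the optimality conditions and Carathéodory's theorem, it remains the solution of smallest norm when only the inequalities with $j\in J$ are imposed, for some set $J$ of $u$ indices. For given $U$ and $J$, this solution depends only on the points $a^j$ with $j\in J$. Applying (7) to the other $m-u\ge m/2$ points, we obtain for large $R$
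$$\Pr(\mathcal E\text{ fails})\le\binom mu^2(1-R^{-1/2})^{m/2}\le\exp\Big(2q\ell\log(eR)-\tfrac12q\sqrt R\Big)\le e^{-3q}.$$

*Step 3: many sets of $s$ objectives cannot.* Call a set $S$ of $s$ coordinates *good* if $\frac1s\sum_{i\in S}a^j_i\ge-\theta/2$ for all $j$. By Hoeffding's inequality, a given $j$ violates this with probability at most $\exp(-s\theta^2/8)=e^{-10\ell}\le1/R$. Hence $S$ is good with probability at least $(1-1/R)^m\ge e^{-2q}$. The probability that $S$ is good and $\mathcal E$ holds is thus at least $e^{-2q}-e^{-3q}\ge e^{-3q}$.

Fix in advance a maximal family of $s$-sets of coordinates in which any two members share fewer than $u$ elements. By maximality, its size is at least
$$\frac{\binom ms}{\binom su\binom{m-u}{s-u}}=\frac{\binom mu}{\binom su^2}\ge\Big(\frac{R}{\ell\,(320e)^2}\Big)^u\ge R^{u/2}.$$
By linearity of expectation, there is an outcome in which $\mathcal E$ holds and at least
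$$e^{-3q}R^{u/2}=\exp(\Omega(q\log^2R))=\exp(\Omega(\Lambda))$$
members of the family are good. We fix such an outcome.

*Step 4: the hidden points.* For each good member $S$, let $y^S$ be equal to $-\theta$ on $S$ and to $3$ elsewhere. The uniform weight on $S$ shows that $\alpha(y^S,Z)\ge\theta/2$. For $S\ne S'$, the midpoint of $y^S$ and $y^{S'}$ equals $-\theta$ on $S\cap S'$ and exceeds $1$ elsewhere. Since $|S\cap S'|<u$, the event $\mathcal E$ gives (H2).

Now apply the map $z\mapsto(z+2\cdot\mathbf 1)/5$. It sends the points $y^S$ into the unit cube and $Z$ into its interior. Property (H1) holds because $\theta/10=1/(20\sqrt q)>\alpha$. As (H1) and (H2) consist of finitely many strict inequalities, they persist under a small perturbation of $a^1,\dots,a^m$. After a generic perturbation, these $m$ points together with any one $y^S$ are affinely independent. Every $Z_y$ then has $m+1$ vertices and $m+1$ facets, and Lemma 2 gives the bound $5m+2$.

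For the second statement, let $P=\operatorname{conv}\{z^1,\dots,z^{6m}\}$ be the inner approximation of an $\alpha$-certificate, with points repeated if necessary. Now put $s=\lceil C\alpha^{-2}\log(m\alpha^2)\rceil$ with $C=\max\{12,C_0^2\}$. If $c_1$ is large, then $s\le m$ and $12m/s\le m\alpha^2$, so $C_0\sqrt{\log(12m/s)/s}\le\alpha$. Let $W$ consist of all $w'\in\Delta$ for which $sw'$ is integral. Then
$$m\le|W|=\binom{m+s-1}{s}\le(2em/s)^s\le(m\alpha^2)^s=\exp(O(\Lambda)).$$
Take $x\in O_W$ and $w\in\Delta$. Apply the result of Reis and Rothvoss to the $m$ vectors $(z^j_i-x_i)_{j\le6m}$, $i=1,\dots,m$, and to their convex combination with coefficients $w_i$. This gives a $w'\in W$ with $|(w-w')^\top(z^j-x)|\le\alpha$ for all $j$. Therefore
$$g_P(w)-w^\top x\le g_P(w')-w'^\top x+\alpha\le g_P(w')-g_Z(w')+\alpha\le2\alpha .$$
By Lemma 1, $N^+(Z,2\alpha)\le6m+|W|\le7|W|$. ∎

For fixed $\alpha\le1/30$, both bounds are of the form $m^{\Theta(\log m)}$, with constants depending on $\alpha$. For $\alpha=\sqrt{c_1/m}$ and large $m$, the lower bound is $2^{\Omega(m)}$.

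## 7 Application of the results

The lower bounds apply to ENHANCED and to the algorithm of Craft et al. (2006), as both use only non-negative weights. They cannot be avoided by another placement of the dummy points or another rule for selecting facets, as long as the weights stay non-negative.

The first part of Lemma 3 does not depend on how the half-spaces are found. It therefore also covers other scalarizations, provided that $OPS$ starts from the unit cube and each optimization adds one valid half-space with a non-negative normal. Cuts obtained from Lagrange multipliers, as in Klamroth et al. (2002), are of this type.

The results do not say that SOLANKI is better in general. It can spend many optimizations on dominated parts of $Z$, as the experiments of Rennen et al. (2011) show. Moreover, a negative weight on a non-linear convex objective may give a non-convex optimization problem. This difficulty is absent for linear problems, and all our examples are linear. For linear problems, one can alternate between separate runs of the two algorithms and stop when either reaches the desired guarantee. This takes at most twice the smaller number of optimizations.

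## 8 Conclusions and future research

An optimization with an undesirable normal may return a useless point, but its half-space can be combined with others into many useful inequalities. We have quantified the loss from giving up these half-spaces. For fixed $m$, and allowing the error to double, the size of the shortest certificate can grow from $N$ to order $N^{\lfloor(m+1)/3\rfloor}$, and no further. For growing $m$, the loss can be quasi-polynomial at a fixed error and exponential at an error of order $m^{-1/2}$.

Three questions remain open. Firstly, Proposition 2 reduces the factor two in the error to $1+\xi$ at the price of logarithmic factors, and we do not know whether $N^+(Z,\alpha)=O(N^\pm(Z,\alpha)^\rho)$ always holds. Secondly, the coefficient of $\sqrt m$ in Proposition 3 is only located between $1$ and $\sqrt2$. Thirdly, it would be useful to have an algorithm that uses undesirable normals only where they help, and to know how close such an algorithm can come to $N^\pm(Z,\alpha)$.

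## References

Althöfer, I. (1994). On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications* 199, 339–355.

Balas, E. (1998). Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics* 89, 3–44.

Bokrantz, R. and A. Forsgren (2013). An algorithm for approximating convex Pareto surfaces based on dual techniques. *INFORMS Journal on Computing* 25, 377–393.

Craft, D.L., T.F. Halabi, H.A. Shih, and T.R. Bortfeld (2006). Approximating convex Pareto surfaces in multiobjective radiotherapy planning. *Medical Physics* 33, 3399–3407.

Csirmaz, L. (2018). Inner approximation algorithm for solving linear multiobjective optimization problems. arXiv:1808.01786.

Daskalakis, C., I. Diakonikolas, and M. Yannakakis (2016). How good is the Chord algorithm? *SIAM Journal on Computing* 45, 811–858.

Dudley, R.M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10, 227–236.

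Emiris, I.Z., V. Fisikopoulos, C. Konaxis, and L. Peñaranda (2013). An oracle-based, output-sensitive algorithm for projections of resultant polytopes. *International Journal of Computational Geometry & Applications* 23, 397–423.

Kaibel, V. and S. Weltge (2015). Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming* 154, 407–425.

Klamroth, K., J. Tind, and M.M. Wiecek (2002). Unbiased approximation in multicriteria optimization. *Mathematical Methods of Operations Research* 56, 413–437.

Lammel, I. and K.-H. Küfer (2023). The convergence rate of the Sandwiching algorithm for convex bounded multiobjective optimization. Preprint, Optimization Online.

Lipton, R.J. and N.E. Young (1994). Simple strategies for large zero-sum games with applications to complexity theory. *Proceedings of the 26th ACM Symposium on Theory of Computing*, 734–740.

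Litvak, A.E., A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann (2005). Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics* 195, 491–523.

McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika* 17, 179–184.

Özpeynirci, Ö. and M. Köksalan (2010). An exact algorithm for finding extreme supported nondominated points of multiobjective mixed integer programs. *Management Science* 56, 2302–2315.

Reis, V. and T. Rothvoss (2022). Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614.

Rennen, G., E.R. van Dam, and D. den Hertog (2011). Enhancement of sandwich algorithms for approximating higher-dimensional convex Pareto sets. *INFORMS Journal on Computing* 23, 493–517.

Rote, G. (1992). The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* 48, 337–361.

Solanki, R.S., P.A. Appino, and J.L. Cohon (1993). Approximating the noninferior set in multiobjective linear programming problems. *European Journal of Operational Research* 68, 356–373.
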